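# A Critical Firing Rate for the Exact Analysis of a Dynamic Stochastic Synapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The release probability of a dynamic stochastic synapse is an average over everything that the synapse may have done at earlier spikes. Maass and Zador analyzed their five-parameter model of such a synapse for two and three spikes. We determine how far precise calculations can be extended to long spike trains. The boundary is a critical interspike interval,

$$\delta^*=\tau_V\,\ln\bigl(1+\min(V_0,1/V_0)\bigr),$$

which depends only on the pool size $V_0$ and the recovery time $\tau_V$.

If no interval is shorter than $\delta^*$, the release statistics of $k$ spikes can be reproduced with error $\varepsilon$ by a linear state-space model of dimension polynomial in $k$ and $\log(1/\varepsilon)$. For fixed rational parameters, release probabilities can then be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

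If any shorter minimal interval is admitted, this computation becomes #P-hard for every such synapse, and the bound on the dimension fails unconditionally. For every synapse and almost every interval $I<\delta^*$, a regular train with interval $I$ followed by one suitably timed test spike requires dimension $2^{\Omega(k)}$ at error $2^{-O(k)}$.

## 1 Introduction

Models of short-term plasticity are usually built so that their statistics can be calculated. The mean response in [Tsodyks and Markram, 1997] follows a recursion in a few variables. Stochastic versions treat each release site as either full or empty [Fuhrmann et al., 2002, Reich and Rosenbaum, 2013]. The likelihood of a whole response sequence is then a product of small matrices [Bird et al., 2016].

The single-site model of [Maass and Zador, 1999] is of another kind. Each release leaves a graded, decaying trace, so the state of the synapse depends on its entire random history. Maass and Zador characterized the attainable release probabilities for two spikes, and studied which release patterns can be made likely for three. They remarked that exact probabilities are complicated to calculate, and left longer trains to simulation. This leaves open whether the difficulty is inherent, or whether a better choice of variables would remove it.

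We show that the answer depends on the peak firing rate, and that it changes at exactly $1/\delta^*$. Up to this rate, high-precision analysis has polynomial cost. Above it we prove two lower bounds, neither of which needs a special choice of synaptic parameters. The first is #P-hardness, for rational parameters and finely timed spikes. The second is an unconditional bound on the size of hidden Markov models, and more general linear models, that reproduce the release statistics. It holds at almost every supercritical stimulation frequency. Both bounds concern the cost of high accuracy. A cost polynomial in $k$ and $1/\varepsilon$ suffices under any fixed bound on the rate.

We know of no earlier lower bound of either kind for this synapse. The closest results concern sums of *independent* variables. Tail probabilities of weighted Bernoulli sums are #P-hard to compute [Kleinberg et al., 2000], although the underlying knapsack counts can be approximated [Gopalan et al., 2011]. Subset sums are easy to decode when each weight exceeds the sum of its predecessors [Merkle and Hellman, 1978]. In a synapse the summands are dependent, some subsets cannot occur at all, and the firing rate constrains the weights. These restrictions determine $\delta^*$.

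Several of our tools are borrowed. Reading a knapsack count from the pieces of a piecewise smooth function goes back to [Dyer and Frieze, 1988], and bounding the number of states by a matrix rank to [Carlyle and Paz, 1971]. For regular trains we use expansions in a non-integer base [Rényi, 1957] and separation arguments from the theory of Bernoulli convolutions [Garsia, 1962, Hochman, 2014].

Section 2 recalls the model, and section 3 states the results. The longer proofs are in the Appendix.

## 2 The Synapse Model and Its Critical Interval

A synapse $S$ has parameters $C_0\ge 0$ and $V_0,\alpha,\tau_C,\tau_V>0$. It turns a spike train $t_1<\dots<t_k$ into a random *release pattern* $q\in\{0,1\}^k$, where 1 denotes release and 0 failure. Put

$$C_i=C_0+\alpha\sum_{j<i}e^{-(t_i-t_j)/\tau_C},\qquad x_i=\sum_{j<i}q_j\,e^{-(t_i-t_j)/\tau_V}.$$

The facilitation $C_i$ is determined by the train. The *deficit* $x_i$ is random, and satisfies

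$$x_1=0,\qquad x_{i+1}=\lambda_i(x_i+q_i),\qquad \lambda_i=e^{-(t_{i+1}-t_i)/\tau_V}. \tag{1}$$

The available pool is $(V_0-x_i)_+$, where $z_+=\max(z,0)$. At deficit $x$, spike $i$ fails or releases with probabilities

$$\pi_i(0|x)=e^{-C_i(V_0-x)_+},\qquad \pi_i(1|x)=1-\pi_i(0|x). \tag{2}$$

Thus $q$ has probability $P(q)=\prod_i\pi_i(q_i|x_i)$. The release probability $p_S(t_k)$ is the sum of $P(q)$ over all $q$ with $q_k=1$.

A *$\delta$-train* is a train whose interspike intervals are all at least $\delta>0$. On $\delta$-trains, $C_i$ and $x_i$ are bounded independently of $k$. With $\lambda=e^{-\delta/\tau_V}$, the critical interval $\delta^*=\tau_V\ln(1+\min(V_0,1/V_0))$ is characterized by

$$\delta<\delta^*\iff \lambda(1+V_0)>\max(1,V_0). \tag{3}$$

A release requires $x_i<V_0$, so every deficit on a $\delta$-train is below $\lambda(1+V_0)$. If this bound is at most $V_0$, the pool is never empty when a spike arrives. If it is at most 1, the value $x_i+q_i$ reveals $q_i$, so different histories never lead to the same state. Condition (3) says that neither simplification applies.

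A *linear model of dimension $d$* for a given train consists of a row vector $u$, a column vector $v$, and real $d\times d$ matrices $A_i(0),A_i(1)$. It assigns to $q$ the number

$$\tilde P(q)=u\,A_1(q_1)\cdots A_k(q_k)\,v. \tag{4}$$

Its *error* is $\sum_q|\tilde P(q)-P(q)|$. These are time-dependent versions of the observable operator models of [Jaeger, 2000]. They include every Markov kinetic scheme with $d$ hidden states. The matrices may have negative entries, and may depend in any way on the synapse and on the entire train.

Unless stated otherwise, constants depend only on the synapse and on $\delta$ (or on the interval $I$ of a regular train). Errors satisfy $0<\varepsilon\le 1/2$. In statements about algorithms the synapse is fixed. The input consists of rational spike times in binary and an accuracy $\varepsilon=2^{-N}$, with $N$ in unary.

## 3 Results

### 3.1 Spike Trains Up to the Critical Rate

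We begin with the positive result, which shows that the lower bounds below cannot be extended to any slower rate.

**Theorem 3.1** *Let $S$ be any synapse, and let $\delta\ge\delta^*$. Every $\delta$-train of $k$ spikes has a linear model with error at most $\varepsilon$ and dimension $O(k^2\log(k/\varepsilon))$.*

*If the parameters of $S$ are rational, then $p_S(t_k)$ can be computed to within $\varepsilon$ on $\delta$-trains in time polynomial in the input length and $\log(1/\varepsilon)$.*

The proof (Appendix A.2) works backwards in time. There may be exponentially many histories. However, as functions of the present deficit, the probabilities of all future events have at most $k$ breakpoints between them.

### 3.2 Release Probabilities Above the Critical Rate

**Theorem 3.2** *Let $S$ be any synapse with rational parameters, and let $0<\delta<\delta^*$. Then computing $p_S(t_k)$ to within $\varepsilon$ on $\delta$-trains is #P-hard under polynomial-time Turing reductions.*

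*If the Exponential Time Hypothesis holds, there is moreover a $c>0$ such that no deterministic algorithm solves this problem in time $\varepsilon^{-c}$ times a polynomial in the input length.*

The proof (Appendix A.3) uses each half of (3) once. Because $\lambda(1+V_0)>1$, a run of releases can leave the same deficit as a single later release. Shifting that later spike slightly encodes an integer in the difference between the two histories. Because $\lambda(1+V_0)>V_0$, a final spike can arrive just as the pool becomes available again. Its release probability then registers the sum of the encoded integers.

### 3.3 The Number of State Variables for Regular Stimulation

Our second lower bound needs no assumption from complexity theory, and only one specially timed spike. An *$I$-protocol of length $k$* consists of $k-1$ spikes at constant interval $I$, followed by a test spike after an interval of at least $I$. Stimuli of this form are commonly used to measure recovery from depression.

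**Theorem 3.3** *Let $S$ be any synapse. The following holds for Lebesgue-almost every $I\in(0,\delta^*)$, and for every $I\in(0,\delta^*)$ for which $e^{I/\tau_V}$ is rational.*

*There are $c,K>0$ such that for each sufficiently large $k$, some $I$-protocol of length $k$ has no linear model with error at most $2^{-Kk}$ and dimension below $2^{ck}$.*

The proof is in Appendix A.4. In terms of the error, a protocol with $O(\log(1/\varepsilon))$ spikes already requires $\varepsilon^{-\Omega(1)}$ state variables.

If $\delta<\delta^*$, we may take $I\in(\delta,\delta^*)$ in Theorem 3.3. Together with Theorem 3.1 this gives, for every synapse, the following dichotomy: *linear models of dimension polynomial in $k$ and $\log(1/\varepsilon)$ exist for all $\delta$-trains if and only if $\delta\ge\delta^*$.*

### 3.4 Exceptional Frequencies and Coarse Approximations

The word "almost" cannot be removed from Theorem 3.3.

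**Theorem 3.4** *Suppose that $\rho=e^{I/\tau_V}$ is an algebraic integer of degree $D$ whose other conjugates have modulus at most 1. Then every $I$-protocol of length $k$ has a linear model with error at most $\varepsilon$ and dimension $O(k^{D+1}\log(k/\varepsilon))$.*

The proof is at the end of Appendix A.2. These $\rho$ are the Pisot and Salem numbers. For example, if $V_0=1$ and $\rho$ is the golden ratio, then $I<\delta^*=\tau_V\ln 2$, and yet small models exist. A proof of Theorem 3.3 for *all* sufficiently small $I$ would therefore show that Salem numbers do not accumulate at 1, which is a case of Lehmer's problem.

The lower bounds $\varepsilon^{-\Omega(1)}$ are best possible apart from the value of the exponent.

**Theorem 3.5** *For every synapse and every $\delta>0$, each $\delta$-train has a hidden Markov model with $O(k/\varepsilon)$ states and error at most $\varepsilon$. For rational parameters, $p_S(t_k)$ can be computed to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

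**Proof:** After each step of (1), round the deficit down to a multiple of $\Delta$. This leaves $O(1/\Delta)$ states. Along any history the accumulated rounding error is at most $\Delta/(1-e^{-\delta/\tau_V})$. By Lemma A.1 the resulting chain has error $O(k\Delta)$, so a small multiple of $\varepsilon/k$ will do for $\Delta$. For the algorithm, replace the $\lambda_i$ and the transition probabilities by sufficiently close rationals, and propagate the distribution of the state. ∎

## 4 Discussion

The difficulty that Maass and Zador noted for long spike trains is real, and it has a precise onset. Up to the rate $1/\delta^*$, their release statistics can be calculated to high precision for trains of any length. Beyond that rate, no choice of rational parameters makes this possible in polynomial time, unless every #P function is computable in polynomial time.

Facilitation plays no part in the location of the threshold. For a given recovery time, the critical rate is lowest when $V_0=1$. The two synapses in Figure 3 of [Maass and Zador, 1999] have $\delta^*\approx3.6$ and $\delta^*\approx13.3$, in the time units used there. A synapse with $V_0=1$ and $\tau_V=500$ ms has a critical rate of about 2.9 Hz.

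Our bounds do not obstruct simulation at moderate accuracy, and the exponents that we obtain may be small. Theorem 3.3 concerns linear models of the joint release statistics. It does not exclude compact nonlinear descriptions, of which (1) and (2) are an example. We leave open the best exponents, whether #P-hardness persists on a fixed time grid, and where the threshold lies when depletion has several time scales.

## A Appendix

### A.1 Small Perturbations

**Lemma A.1** *Suppose that two rules generate patterns in $\{0,1\}^k$ letter by letter. If their release probabilities differ by at most $\eta$ after every history that is possible under both, then their distributions differ by at most $2k\eta$ in $\ell^1$.*

**Proof:** Couple the rules so that, as long as they have agreed, they disagree at the next letter with probability at most $\eta$. ∎

Changing every $\lambda_i$ by at most $\eta$, within $[0,1]$, changes the deficits along any history by at most $k^2\eta$. Moving every spike by at most $\eta$, without changing their order, changes $\lambda_i$ by $O(\eta)$ and $C_i$ by $O(k\eta)$. The probabilities (2) are Lipschitz in $x$ and $C_i$. Hence either perturbation of a $\delta$-train changes $P$ by $O(k^3\eta)$ in $\ell^1$.

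### A.2 Proof of Theorems 3.1 and 3.4

Fix a $\delta$-train and set $\lambda_k=e^{-\delta/\tau_V}$. Call $[0,X)$ *invariant* if $\lambda_i(x+1)<X$ for all $i$ and all $0\le x<\min(X,V_0)$. Define sets of breakpoints by $\mathcal B_{k+1}=\emptyset$ and

$$\mathcal B_i=(0,X)\cap\Bigl(\{V_0\}\cup\{\,b/\lambda_i-e:\ b\in\mathcal B_{i+1},\ e\in\{0,1\}\}\Bigr). \tag{5}$$

**Lemma A.2** *If $[0,X)$ is invariant and $|\mathcal B_i|\le M$ for all $i$, there is a linear model with error at most $\varepsilon$ and dimension $O((M+1)\,k\log(k/\varepsilon))$.*

**Proof:** For $0\le x<V_0$, replace $\pi_i(0|x)$ by the polynomial

$$\tilde\pi_i(0|x)=e^{-C_iV_0}\sum_{j=0}^m\frac{(C_ix)^j}{j!}. \tag{6}$$

Keep $\tilde\pi_i(0|x)=1$ for $x\ge V_0$, and put $\tilde\pi_i(1|x)=1-\tilde\pi_i(0|x)$. These are probabilities, since (6) lies between 0 and $\pi_i(0|x)$. As $C_iV_0$ is bounded, some $m=O(\log(k/\varepsilon))$ makes every change at most $\varepsilon/(2k)$. By Lemma A.1 the new distribution $\tilde P$ has error at most $\varepsilon$.

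The set $\mathcal B_i$ cuts $[0,X)$ into cells that are closed on the left and open on the right. Let $E_i$ be the space of functions that are polynomials of degree at most $(k+1-i)m$ on each cell. For $f\in E_{i+1}$ and $e\in\{0,1\}$, define

$$(A_i(e)f)(x)=\tilde\pi_i(e|x)\,f(\lambda_i(x+e)),$$

with value 0 if $e=1$ and $x\ge V_0$. Invariance makes this well defined.

By (5), each cell of $\mathcal B_i$ lies in $[0,V_0)$ or in $[V_0,X)$. Wherever the map $x\mapsto\lambda_i(x+e)$ is used, it sends such a cell into a single cell of $\mathcal B_{i+1}$. Thus $A_i(e)$ maps $E_{i+1}$ linearly into $E_i$.

Let $v$ be the constant function 1, and let $u$ be evaluation at 0. Then (4) equals $\tilde P(q)$. Each $E_i$ has dimension at most $(M+1)(km+1)$, and padding with zeros makes the matrices square. ∎

**Proof of Theorem 3.1:** Put $X=\max(1,V_0)$. By (3), every $\lambda_i$ is at most $\lambda^*=X/(1+V_0)$, so $[0,X)$ is invariant.

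If $V_0\ge1$, then $V_0\notin(0,X)$ and all $\mathcal B_i$ are empty. If $V_0<1$, then $X=1$, and at most one of $b/\lambda_i$ and $b/\lambda_i-1$ lies in $(0,X)$. Hence $|\mathcal B_i|\le|\mathcal B_{i+1}|+1$. In both cases Lemma A.2 applies with $M=k$.

For the algorithm, replace each $\lambda_i$ by a close dyadic rational in $(0,\lambda^*]$. This preserves invariance and the bound $M\le k$. Replace the coefficients of (6) by close nonnegative dyadic lower bounds. By Appendix A.1, we can keep the total error below $\varepsilon$ with $m=O(\log(k/\varepsilon))$ and $O(\log(k/\varepsilon))$ bits for each of these numbers. Now evaluate

$$u\,\bigl(A_1(0)+A_1(1)\bigr)\cdots\bigl(A_{k-1}(0)+A_{k-1}(1)\bigr)\,A_k(1)\,v$$

from right to left in exact rational arithmetic. Each step handles at most $k+1$ polynomials of degree at most $km$. It adds a polynomially bounded number of bits to their coefficients and breakpoints. The total time is therefore polynomial. ∎

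**Proof of Theorem 3.4:** Take $\delta=I$. The interval $[0,X)$ with $X=1/(\rho-1)$ is invariant. By (5), each element of $\mathcal B_i$ has the form

$$V_0e^{(t_j-t_i)/\tau_V}-\sigma,\qquad \sigma=\sum_{l=0}^{j-i-1}e_l\rho^l,\qquad e_l\in\{0,1\},$$

for some $j\ge i$. For fixed $j$, the number $\sigma$ lies in an interval of length $X$, and its images under the other embeddings of $\mathbf Q(\rho)$ have modulus at most $k$. Together, the embeddings map $\mathbf Z[\rho]$ injectively onto a lattice in a real space of dimension $D$. There are thus $O(k^{D-1})$ possible values of $\sigma$. Lemma A.2 applies with $M=O(k^D)$. ∎

### A.3 Proof of Theorem 3.2

Give a spike at time $t$ the *weight* $e^{t/\tau_V}$. The deficit at a spike is the total weight of the earlier releases divided by its own weight. Put $\rho=e^{\delta/\tau_V}$. A train is a $\delta$-train exactly when consecutive weights have ratio at least $\rho$.

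**A block with two equivalent histories.** Let $r=1+1/V_0$, which exceeds $\rho$, and let $U=r+\dots+r^m$. Since $U/r^m=(1+V_0)(1-r^{-m})$, condition (3) lets us fix $m$ so that

$$U/r^m>\rho\max(1,V_0). \tag{7}$$

A *block* consists of spikes with weights $1,r,\dots,r^m,U$. Its first spike serves only to supply facilitation when $C_0=0$. The two patterns

$$\mathsf A=0\,1^m\,0,\qquad \mathsf B=0^{m+1}\,1$$

both release total weight $U$.

Every other pattern releases a weight that differs from $U$ by at least $\gamma=\min(1,r-1)$ and at most $U+1$. Indeed, a proper superset of the releases of $\mathsf A$ or $\mathsf B$ has excess at least 1. Any remaining pattern omits $U$ and some $r^j$ with $j\ge1$, so it falls short by at least $r-1$.

In an isolated block, the release of $\mathsf A$ at weight $r^j$ occurs at deficit $V_0(1-r^{1-j})$, and the release of $\mathsf B$ occurs at deficit 0. All these releases therefore find a pool of at least $V_0r^{-m}$.

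**The train.** Take positive integers $a_1,\dots,a_n$ and $T\le\sum_g a_g$, and put $\eta=1/(1+\sum_ga_g)$. Let $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large constant. All constants below are independent of $\Lambda$ and of these integers.

For $g=1,\dots,n$, block $g$ has weights

$$\Lambda^g,\ r\Lambda^g,\ \dots,\ r^m\Lambda^g,\ U\Lambda^g+\eta a_g.$$

Block $n+1$ has only the weights $\Lambda^{n+1},r\Lambda^{n+1},\dots,r^m\Lambda^{n+1}$. Set

$$W_0=U\sum_{g=1}^{n+1}\Lambda^g,\qquad y=W_0+\eta T,\qquad h=\eta/y\le\Lambda^{-n-1}.$$

The train ends with a test spike of weight $y(1+s)/V_0$, where $|s|\le h$. Let $p(s)$ be its release probability.

We have $W_0\le y(1+s)\le W_0+1$. By (7) and the choice of $\Lambda_0$, all intervals exceed $\delta$ by a constant margin. The intervals within blocks and the interval before the test spike are also bounded above. Hence $C_i$ is bounded below by a positive constant, except possibly at the first spike of a block.

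**Isolating the subset sums.** Call a pattern on the blocks *special* if each of the first $n$ blocks shows $\mathsf A$ or $\mathsf B$, and the last shows $0\,1^m$. Let $W$ be the total weight released before the test spike. A special pattern has

$$W=W_0+\eta\sum_{g\in G}a_g,$$

where $G$ is the set of blocks that show $\mathsf B$. For any other pattern, let $g$ be the last block that violates the definition. For large $\Lambda_0$,

$$|W-W_0|\ge\Lambda^g\Bigl(\gamma-\frac{U+1}{\Lambda-1}\Bigr)-1\ge2.$$

Consequently $W=y$ holds exactly for the special patterns with $\sum_{g\in G}a_g=T$. Every other pattern has $|W-y|\ge\eta$.

Earlier blocks contribute $O(1/\Lambda)$ to each deficit in a block. So every release in a special pattern finds a pool of at least $V_0r^{-m}/2$. Failures always have probability bounded below. Each special pattern therefore has probability at least $c_1^{\,n+1}$, for a constant $c_1>0$.

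**Reading out.** Given $W$, the test spike releases with probability

$$1-\exp\Bigl(-C(s)\,V_0\Bigl(1-\frac{W}{y(1+s)}\Bigr)_+\Bigr). \tag{8}$$

Here $C(s)=C_0+C'(1+s)^{-\tau_V/\tau_C}$, where $C'$ is determined by the spike times and lies between two positive constants. There are three cases.

- If $W\ge y+\eta$, then (8) vanishes on $[-h,h]$.
- If $W\le y-\eta$, then (8) is smooth on $[-h,h]$, with second derivative $O(1)$.
- If $W=y$, then (8) vanishes at $s=-h$ and $s=0$, and equals $C(0)V_0h+O(h^2)$ at $s=h$.

The distribution of $W$ does not depend on $s$. Averaging gives

$$p(h)-2p(0)+p(-h)=C(0)\,V_0\,h\,\Pr[W=y]+O(h^2).$$

Three release probabilities, each computed to within $h^2$, thus determine $\Pr[W=y]$ to within $O(h)$. By Appendix A.1 we may first round the spike times to rationals with $O(\log(k/h))$ binary places. The rounded trains are still $\delta$-trains.

**#P-hardness.** Counting the perfect matchings of a bipartite graph is #P-hard [Valiant, 1979]. Let the graph have vertices $0,\dots,2\ell-1$ and $n$ edges. For the $g$-th edge $\{i,j\}$ put $a_g=(n+1)^i+(n+1)^j$, and put $T=\sum_{i<2\ell}(n+1)^i$. If $T>\sum_g a_g$, there is no perfect matching. Otherwise use the train above. No carries occur in base $n+1$, so the sets $G$ with sum $T$ are exactly the perfect matchings. Each has $\ell$ elements. Let $M\le2^n$ be their number.

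Let $p_{\mathsf A},p_{\mathsf B},p_*$ be the probabilities of $\mathsf A$, $\mathsf B$ and $0\,1^m$ in isolated, unperturbed blocks. They are positive constants, computable to any precision in polynomial time.

In our train, earlier blocks change the deficits by $O(1/\Lambda)$ and the facilitation by $O(\Lambda^{-\tau_V/\tau_C})$. The term $\eta a_g$ moves one spike by $O(1/\Lambda)$. With $\nu=\min(1,\tau_V/\tau_C)$, each block probability therefore changes by a factor $1+O(\Lambda^{-\nu})$. Choose $\Lambda=2^{\lceil 2/\nu\rceil n}$. Then

$$\Pr[W=y]=M\,p_{\mathsf A}^{\,n-\ell}\,p_{\mathsf B}^{\,\ell}\,p_*\,\bigl(1+O(n4^{-n})\bigr).$$

Since $h\le2^{-n^2}$, dividing our estimate by $p_{\mathsf A}^{\,n-\ell}p_{\mathsf B}^{\,\ell}p_*$ gives $M+o(1)$. Rounding recovers $M$ for all large $n$. The train has $O(n)$ spikes, and $\log(1/h)$ is polynomial in the size of the graph, so the reduction takes polynomial time.

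**The bound $\varepsilon^{-c}$.** Under the Exponential Time Hypothesis there is a $\sigma>0$ such that 3-SAT instances with $L$ variables and clauses in total cannot be decided in time $O(2^{\sigma L})$ [Impagliazzo et al., 2001]. The reduction in [Cormen et al., 2009, section 34.5.5] turns such an instance into a subset sum instance with $n=2L$ integers of $O(L)$ bits.

Now take $\Lambda$ to be a constant larger than $\Lambda_0$ and $2/c_1$. The probability $\Pr[W=y]$ is either 0 or at least $c_1^{\,n+1}$. For large $n$, an estimate with error $O(\Lambda^{-n-1})$ decides which. The accuracy needed is $h^2=2^{-O(L)}$. An algorithm as in the theorem, with $c$ small enough, would contradict the hypothesis. ∎

### A.4 Proof of Theorem 3.3

Call $\lambda\in(0,1)$ *separated* if there is a $K_0$ such that

$$\Bigl|\sum_{j=1}^{\ell}e_j\lambda^j\Bigr|\ge e^{-K_0\ell}\quad\text{for all }\ell\ge1\text{ and all nonzero }(e_j)\in\{-1,0,1\}^\ell. \tag{9}$$

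The following fact is standard (compare [Hochman, 2014]). We include a proof for completeness.

**Lemma A.3** *Every rational $\lambda\in(0,1)$ is separated, and so is almost every $\lambda\in(0,1)$.*

**Proof:** The sum in (9) equals $\pm\lambda^jH(\lambda)$, where $j\le\ell$, the polynomial $H$ has degree below $\ell$ and coefficients in $\{-1,0,1\}$, and $H(0)=1$. Such a polynomial has no rational root in $(0,1)$. For rational $\lambda$, clearing denominators gives (9).

For given $\ell$, these polynomials have at most $\ell3^\ell$ roots in all. By the Borel–Cantelli lemma, almost every $\lambda$ is transcendental and, for all large $\ell$, has distance at least $4^{-\ell}$ from these roots. Fix such a $\lambda$ and an $R\in(\lambda,1)$.

Since $|H(z)|\le1/(1-|z|)$ in the unit disk, Jensen's formula bounds the number of roots with modulus at most $R$ by a constant $s$ that depends only on $R$. Writing $H(\lambda)=\prod_\zeta(1-\lambda/\zeta)$ over all roots, we get

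$$|H(\lambda)|\ge4^{-s\ell}(1-\lambda/R)^\ell$$

for large $\ell$. The finitely many remaining sums are nonzero, so (9) follows. ∎

Fix $I<\delta^*$ such that $\lambda=e^{-I/\tau_V}$ is separated, and put $\rho=1/\lambda$. By (3) we have $\rho<2$, and we can choose $\theta<V_0$ with

$$X:=\lambda(1+\theta)>\max(1,V_0).$$

In particular $\theta>\rho-1$. Deficits that start in $[0,1]$ never exceed $\bar x=1/(\rho-1)$.

For a word $w\in\{0,1\}^\ell$, put $s(w)=\sum_jw_j\lambda^{\ell+1-j}$. If a regular train produces $w$ starting from deficit $x$, then the deficit one interval after the last letter is $\lambda^\ell x+s(w)$.

The plan is to find exponentially many continuations, each of which becomes impossible at its own value of the initial deficit, and then to tell them apart by second differences.

**Light words and a marker.** For $x\in[0,X]$, define its *digit* to be $e=1$ if $\rho x\ge1$ and $e=0$ otherwise. Define its *predecessor* to be $\rho x-e$. This inverts one step of (1). The predecessor is at most $\theta$ if $e=1$, and below 1 if $e=0$, so it lies in $[0,X]$. It is also below 1 whenever $x<1$.

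Iterating $\ell$ times gives a word $w$ and an initial deficit $x'\in[0,X]$ with $x=\lambda^\ell x'+s(w)$. Running $w$ from 0 instead of $x'$ cannot raise any deficit. We draw two conclusions.

(i) Call a word *light* if, when run from 0, all its deficits including the final one are below 1. Every $x\in[0,1)$ lies in $[s(w),s(w)+\lambda^\ell)$ for some light word $w$ of length $\ell$. Hence there are at least $\rho^\ell$ light words of that length. Their releases occur at deficits below $\rho-1<\theta$.

(ii) Taking $x=X$ and $\ell$ large gives a fixed word $Y$ with $s(Y)>\max(1,V_0)$ whose releases, when it is run from 0, occur at deficits at most $\theta$. Since $s(Y)>1$, no light word contains $Y$ as a consecutive subword.

Fix an integer $a$ with $\lambda^a\bar x\le(V_0-\theta)/2$. The *marker* is $Z=0^aY0^a$. Let $z$ be its length.

**Many continuations with nearby thresholds.** Divide $nz$ positions into $n$ slots of length $z$. Put $Z$ into any subset of the slots, and fill each maximal run of remaining slots with a light word. By (ii), the resulting word $w$ determines the subset. By (i), the number of resulting words is therefore at least

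$$\sum_{j=0}^n\binom nj\rho^{zj}=(1+\rho^z)^n.$$

For each of them form $b=0^a\,w\,0^a\,Y$, which has length $\ell=(n+1)z$. Run $b$ from any $x\in[0,1]$. Each light segment and each copy of $Y$ directly follows $a$ failures, and so starts at deficit at most $\lambda^a\bar x$. Every release in $b$ thus finds a pool of at least $(V_0-\theta)/2$.

The numbers $s(b)$ lie in $[s(Y),\bar x]$. By the pigeonhole principle, some interval $[s_0,s_0+\lambda^\ell/2]$ with $s_0\in[s(Y),\bar x]$ contains $s(b)$ for a set $\mathcal W$ of words with

$$|\mathcal W|\ge\frac{(1+\rho^z)^n}{3\bar x\rho^\ell}=\frac{(1+\lambda^z)^n}{3\bar x\rho^z}=2^{\Omega(n)}. \tag{10}$$

Put $y=s_0+\frac34\lambda^\ell$, so that $V_0<y<\bar x+1$. Our protocol has $1+L+\ell$ regular spikes, with $L$ chosen below. The test spike follows after the interval $I+\tau_V\ln(y/V_0)$. From the second spike on, $C_i$ lies between positive constants that do not depend on $n$ or $L$.

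For $b\in\mathcal W$, let $f_b(x)$ be the probability that the last $\ell+1$ spikes show the pattern $b\,1$, given deficit $x\in[0,1]$ at the first of them. The deficit at the test spike is then $(V_0/y)(\lambda^\ell x+s(b))$. Hence

$$f_b(x)=g_b(x)\bigl(1-e^{-\omega(T_b-x)_+}\bigr),\qquad T_b=\rho^\ell\bigl(y-s(b)\bigr)\in[\tfrac14,\tfrac34]. \tag{11}$$

Here $\omega=C_kV_0\lambda^\ell/y$, and $g_b(x)$ is the probability of $b$. Both are at least $e^{-O(n)}$.

The function $f_b$ is a product of $\ell+1$ factors with values in $[0,1]$. Each factor is continuous, has at most one breakpoint, and has bounded first and second derivatives elsewhere. Thus $f_b$ is $O(n)$-Lipschitz, and $|f_b''|=O(n^2)$ away from $T_b$ and at most $\ell$ further breakpoints.

**Separating the breakpoints.** By (9), the numbers $T_b$ have pairwise distances at least $e^{-K_0\ell}$. Put $\eta=e^{-K_1n}$, with $K_1$ a large constant. The intervals $J_b=[T_b-\eta,T_b+\eta]$ are then disjoint and lie in $[0,1)$.

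Join distinct words $b,b'$ by an edge if a breakpoint of $g_b$ lies in $J_{b'}$, or vice versa. This graph has at most $\ell|\mathcal W|$ edges. By Turán's theorem it has an independent set $\mathcal W'$ of size at least $|\mathcal W|/(2\ell+1)$.

For $b,b'\in\mathcal W'$, define

$$M_{b'b}=f_b(T_{b'}-\eta)-2f_b(T_{b'})+f_b(T_{b'}+\eta). \tag{12}$$

If $b'\ne b$, then $f_b$ is smooth on $J_{b'}$, so $|M_{b'b}|=O(n^2\eta^2)$. By (11), the diagonal entries satisfy $M_{bb}=f_b(T_b-\eta)\ge\eta\,e^{-O(n)}$. These constants do not depend on $K_1$ or $L$, and $|\mathcal W'|\le2^\ell$. We can therefore fix $K_1$ so that, for large $n$, the matrix $M$ is strictly diagonally dominant, and remains so if each entry changes by $O(n\eta^2)$.

**The rank bound.** Take any $L=O(n)$ with $\lambda^L\le\eta^2$. For each point $x$ that occurs in (12), conclusion (i) supplies a light word of length $L$ whose final deficit is within $\eta^2$ of $x$. Let $u_x$ be this word preceded by one failure. The probability $P(u_x)$ that the pattern begins with $u_x$ is at least $e^{-O(n)}$, and

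$$P(u_x\,b\,1)/P(u_x)=f_b(x)+O(n\eta^2).$$

Suppose that a linear model of dimension $d$ has error at most $\eta^2\min_xP(u_x)$. This tolerance is at least $e^{-O(n)}$. Then also

$$\tilde P(u_x\,b\,1)/P(u_x)=f_b(x)+O(n\eta^2).$$

Substituting these quotients into (12) yields a strictly diagonally dominant matrix, which has rank $|\mathcal W'|$. Its rows are linear combinations of the rows of the matrix $\bigl(\tilde P(u_x\,b\,1)\bigr)_{x,b}$. Cutting the product (4) after $1+L$ matrices shows that the latter has rank at most $d$. By (10), we conclude that $d\ge|\mathcal W'|=2^{\Omega(n)}$.

Finally, given a large $k$, take $n=\lfloor k/K_2\rfloor$ and $L=k-\ell-2$. For a sufficiently large constant $K_2$, both requirements on $L$ hold, and the protocol has exactly $k$ spikes. This proves the theorem for every separated $\lambda$, and Lemma A.3 completes the proof. ∎
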